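# Water-Filling Couplings for Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features can be improved by coupling their frequencies, but the best coupling appears to depend on the downstream cost. We show that one coupling is optimal for a whole class of costs. For $m$ marginally Gaussian frequencies in $\mathbb R^d$, with $d\ge 50$ and any $m>d$, we exactly solve the multi-marginal optimal transport problem for every convex spectral cost of their second moment matrix. The solution couples norms and directions jointly. At $m=2d$, its mean squared error for this matrix is exponentially small in $d$. Two independent orthogonal blocks have error $1$, however the norms within each block are coupled. We also find the largest probability with which the second moment can be matched exactly, showing that $d+\Theta(\sqrt d)$ frequencies are necessary and sufficient for unbiased moment matching. In the long-lengthscale limit, our coupling is optimal for a Gaussian process divergence and for an attention error, and its kernel estimator variance is within a factor $3/2$ of the best possible.

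## 1 Introduction

Random features (RFs) replace a kernel by a Monte Carlo average over frequencies $\omega_1,\dots,\omega_m\in\mathbb R^d$. They are used to scale Gaussian processes (GPs) and transformers (Rahimi and Recht, 2007; Choromanski et al., 2021). The estimate is unbiased whenever each frequency has the right marginal distribution, so the joint distribution, or *coupling*, can be chosen freely.

**Couplings and their costs.** Choosing a coupling is a multi-marginal optimal transport (OT) problem (Rowland et al., 2018; Reid et al., 2025). Reid et al. (2025) minimised kernel estimator variance over the norms of two orthogonal frequencies, obtaining *pairwise norm coupling* (PNC). They then observed that PNC does not improve GP inference, although orthogonality does, and that attention can favour the opposite coupling. They suggested changing the cost function, for example to a spectral one. This seems to require a new OT problem for every task. We ask instead: *is there a single coupling that is best for all convex spectral costs?*

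We answer this for the matrix $\mathbf G=\frac1m\sum_i\omega_i\omega_i^\top$, which determines the local geometry of the feature map. For the Gaussian kernel its ideal value is $\mathbf I$.

**Limitations of previous techniques.** When $m>d$, the standard approach is to stack independent orthogonal blocks (Yu et al., 2016). Simplex and near-orthogonal ensembles change the directions but keep independent norms (Reid et al., 2023; Lin et al., 2020). Negatively correlated Gaussians can match the first moment exactly (e.g. Jia et al., 2026), but not the second. Whitening (Shen et al., 2017) and deterministic radii (Belhadji et al., 2024) achieve $\mathbf G=\mathbf I$ by giving up the Gaussian marginals, which introduces bias. Other methods match moments by attaching random weights to the frequencies (Munkhoeva et al., 2018; Eguchi, 2026). To our knowledge, it was not known how close an equally weighted coupling can bring $\mathbf G$ to $\mathbf I$.

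**Frames and mixability.** We combine two existing ideas. For *fixed* norms, the best directions are given by water-filling: oversized vectors receive their own axes, and the others form a tight frame (Viswanath and Anantharam, 1999; Casazza et al., 2006; Massey and Ruiz, 2010). Separately, the theory of *complete mixability* asks when random variables with given marginals can have a constant sum (Wang and Wang, 2011). We show that a universally optimal coupling exists exactly when the norms can be coupled to make the water level deterministic, and that Gaussian norms allow this.

**Our contributions.**

1. For any isotropic frequency distribution with finite second moment and atomless norm, we give a lower bound on all convex spectral costs and characterise when one coupling attains it. A simple sampler always attains the ideal spectrum up to one eigenvalue (**Sec. 3.1**).
2. For Gaussian frequencies with $d\ge50$, we attain the bound exactly for every $m>d$ (**Sec. 3.1**).
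3. We compute the maximum of $\mathbb P(\mathbf G=\mathbf I)$ over all couplings, and show how to match the mean as well (**Sec. 3.2**).
4. We derive consequences for kernel estimator variance, GPs and Performers (**Sec. 4**).

The main text gives sketches. Complete proofs are in the appendices.

## 2 Preliminaries

**From random features to second moments.** Let $\eta$ be an isotropic distribution on $\mathbb R^d$, and let $\Lambda_m(\eta)$ be the set of couplings of $m$ copies of $\eta$. Write $t_i=\|\omega_i\|^2$, with decreasing rearrangement $t_{(1)}\ge\dots\ge t_{(m)}$, and let $t$ denote a generic squared norm. We assume that $t$ has finite mean and no atoms. Put
$$\mathbf S=\sum_{i=1}^m\omega_i\omega_i^\top,\qquad \mathbf G=\mathbf S/m .$$

For the Gaussian kernel $k(x,y)=e^{-\|x-y\|^2/2}$, we have $\eta=\mathcal N(0,\mathbf I_d)$ and $t\sim\chi^2_d$. Random Fourier features (RFFs) are $\phi(x)=m^{-1/2}(\sin\omega_i^\top x,\cos\omega_i^\top x)_{i=1}^m$, and they give the estimate $\widehat k(x,y)=\frac1m\sum_i\cos\omega_i^\top(x-y)$.

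The Jacobian satisfies $D\phi(x)^\top D\phi(x)=\mathbf G$ at every $x$. Thus $\mathbf G=\mathbf I$ means that $\phi$ preserves the lengths of curves, as the exact feature map does. Equally, $\mathbf G$ is the covariance of the gradient of a GP with kernel $\widehat k$.

**Spectral costs.** For convex $\varphi:[0,\infty)\to\mathbb R$, we consider the OT problem
$$\text{minimise}\quad \mathcal I_\varphi(\mu)=\mathbb E_\mu\operatorname{tr}\varphi(\mathbf S)\quad\text{for}\quad\mu\in\Lambda_m(\eta). \tag{1}$$
Examples include $\mathbb E\|\mathbf G-\mathbf I\|_{\rm F}^2$, $-\mathbb E\log\det(\mathbf G+\sigma^2\mathbf I)$ and $\mathbb E\operatorname{tr}(\mathbf G+\sigma^2\mathbf I)^{-1}$.

The matrix $\mathbf\Gamma=[\omega_i^\top\omega_j]_{i,j=1}^m$ has diagonal entries $t_i$ and the same nonzero eigenvalues as $\mathbf S$. Its diagonal is a doubly stochastic average of its eigenvalues, so Jensen's inequality gives
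$$\sum_{i=1}^m g(t_i)\le\operatorname{tr}g(\mathbf S)\qquad\text{for convex } g\text{ with }g(0)=0. \tag{2}$$
Orthogonal frequencies give equality. This settles the easy case $m\le d$: orthogonality is optimal, and the coupling of the norms has no effect. From now on, $m>d$.

**Mixability.** A distribution $\nu$ on $\mathbb R$ is *$m$-mixable* if there are $X_1,\dots,X_m\sim\nu$ whose sum is almost surely constant. We call such a vector a *mix*.

## 3 Water-filling couplings

### 3.1 Solving the OT problem for all spectral costs

Define the *water level* $L>0$ and the expected number $q$ of oversized frequencies by
$$m\,\mathbb E\min(t,L)=dL,\qquad q=m\,\mathbb P(t>L). \tag{3}$$
The function $\lambda\mapsto\mathbb E\min(t/\lambda,1)$ falls continuously from $1$ to $0$, and does so strictly once it is below $1$. Hence $L$ exists and is unique. Also $q<d$, since $dL=qL+m\,\mathbb E[t1_{t\le L}]$ and the last term is positive.

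**Theorem 3.1 (The best possible spectrum).** *Let $m>d\ge1$.*

*(i) Every $\mu\in\Lambda_m(\eta)$ and every convex $\varphi$ satisfy*
$$\mathcal I_\varphi(\mu)\ \ge\ m\,\mathbb E\big[\varphi(t)1_{t>L}\big]+(d-q)\,\varphi(L). \tag{4}$$

*(ii) Some coupling attains (4) for all $\varphi$ if and only if the distribution of $\min(t,L)$ is $m$-mixable. It can then be chosen so that at most $d$ of the $t_i$ exceed $L$ and $\mathbf S$ has eigenvalues*
$$\max(t_{(1)},L),\ \dots,\ \max(t_{(d)},L). \tag{5}$$

*(iii) With no mixability assumption, there is an explicit coupling for which at most $d$ of the $t_i$ exceed $L$ and $\mathbf S$ has the eigenvalues (5), except that the last is shifted by at most $L$.*

*Proof sketch.* Subtract from $\varphi$ its tangent at $L$, discard the nonnegative part to the left of $L$, and apply (2). This bounds the cost below by a sum of functions of single frequencies, whose expectation does not depend on the coupling. The Schur–Horn theorem realises the spectrum (5) when $\sum_i\min(t_i,L)=dL$. Systematic sampling brings this sum within $L$ of $dL$. See App. A. ∎

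The condition in (ii) can fail. For Gaussian frequencies with $d=1$, the variable $\min(t,L)$ has an atom at $L$ and is never zero, so $m\ge2$ copies cannot always sum to $L$. In high dimension the condition holds at every sample size.

**Theorem 3.2 (Exact solution for Gaussian frequencies).** *Let $\eta=\mathcal N(0,\mathbf I_d)$, $d\ge50$ and $m>d$. There is a mix of $m$ copies of $\min(t,L)$ in which either $\lfloor q\rfloor$ or $\lceil q\rceil$ entries equal $L$. Consequently, one coupling solves (1) for all convex $\varphi$, and the optimal value is the right side of (4).*

*Proof sketch.* If $L$ is below the mode of $\chi^2_d$, the density on $[0,L]$ is monotone and a theorem of Wang and Wang (2016) applies. Otherwise, we set aside a uniform component near the mode and sample the remainder systematically. The uniform variables then cancel the fluctuation of the sum. See App. B. ∎

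> **Definition 3.3 (Water-filling RFs).** The *water-filling* (WF) coupling is sampled as follows.
> 1. Draw the mix in Thm. 3.2.
> 2. Replace each entry equal to $L$ by an independent draw of $t$ conditioned on $t>L$. Call the result $t_1,\dots,t_m$.
> 3. Construct vectors with squared norms $t_i$ for which $\mathbf S$ has spectrum (5).
> 4. Apply one independent Haar-distributed orthogonal matrix to all of them.

Under WF, $\mathbf S\succeq L\mathbf I$ almost surely, although each frequency can be arbitrarily short. Taking $\varphi(x)=(\lambda-x)_+$ in (4) shows that no coupling guarantees a constant $\lambda>L$. The Frobenius cost quantifies the gain over earlier couplings.

**Corollary 3.4 (Least Frobenius error).** *In the setting of Thm. 3.2,*
$$\mathcal E_{m,d}:=\min_{\mu\in\Lambda_m(\eta)}\mathbb E\|\mathbf G-\mathbf I\|_{\rm F}^2=\frac1m\mathbb E(t-L)_+^2-\frac1d\big(\mathbb E(t-L)_+\big)^2\le\frac{2d}m .$$
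*Let $d\to\infty$ and $Z\sim\mathcal N(0,1)$.*

*(i) If $(m-d)/\sqrt{2d}\to\kappa\in(0,\infty)$, then $\mathcal E_{m,d}\to2\operatorname{Var}((Z-\ell)_+)$, where $\ell$ solves $\mathbb E(\ell-Z)_+=\kappa$.*

*(ii) If $m/d\to\alpha\in(1,\infty)$, then $d^{-1}\log\mathcal E_{m,d}\to-\frac12(\alpha-1-\log\alpha)$.*

| Coupling | $\mathbb E\lVert\mathbf G-\mathbf I\rVert_{\rm F}^2$ | $d=64,\ m=128$ |
|---|---|---|
| i.i.d. | $d(d+1)/m$ | $32.5$ |
| Independent orthogonal blocks, with any norm coupling inside each block (including PNC) | $2d/m$ | $1$ |
| Independent norms, with any directions | $\ge 2/m$ | $\ge0.015$ |
| **Water-filling** | $\mathcal E_{m,d}$ | $<5\times10^{-6}$ |

*Table 1: Error of the second moment matrix. The second row assumes that $d$ divides $m$. All entries are derived in App. D.1.*

### 3.2 Unbiased moment matching

No Gaussian coupling has $\mathbf G=\mathbf I$ almost surely, because this identity forces $t_i\le m$. The same tools determine how often it can hold.

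For $b>d$, let $a(b)\in(0,d)$ be the other root of $a^de^{-a}=b^de^{-b}$, and put
$$P_d(b)=\mathbb P\big(a(b)\le\chi_d^2\le b\big).$$

**Theorem 3.5 (Probability of exact moment matching).** *Let $\eta=\mathcal N(0,\mathbf I_d)$ and $d\ge50$.*

*(i) For every $m>d$,*
$$\max_{\mu\in\Lambda_m(\eta)}\mathbb P_\mu(\mathbf G=\mathbf I)=P_d(m).$$

*(ii) For $m\ge d+2$, every coupling satisfies $\mathbb P(\sum_i\omega_i=0,\ \mathbf G=\mathbf I)\le P_d(m-1)$. This is attained whenever $m$ is even and $m\le5d/4$.*

*Moreover, $P_d(b)\ge1-\delta$ when $b\ge d+2\sqrt{d\log(2/\delta)}+2\log(2/\delta)$. For fixed $\kappa>0$, $P_d(d+\kappa\sqrt{2d})\to\mathbb P(|Z|\le\kappa)$ as $d\to\infty$.*

*Proof sketch.* On the event $\mathbf G=\mathbf I$, the squared norms are at most $m$ and average to $d$. We must therefore discard the upper tail of $\chi^2_d$, together with enough of the lower tail to restore the mean. What remains is mixable. To match the mean too, we place antithetic pairs in the orthogonal complement of the frame. This avoids doubling the number of frequencies. See App. C. ∎

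For any fixed success probability in $(0,1)$, unbiased matching of the mean and covariance thus takes $d+\Theta(\sqrt d)$ frequencies. The usual antithetic orthogonal ensemble uses $2d$ frequencies and matches the covariance with probability zero.

## 4 Consequences for kernel estimates, GPs and Performers

We now take $\eta=\mathcal N(0,\mathbf I_d)$ and return to three objectives studied by Reid et al. (2025). We scale the data by $\epsilon\to0$. This is the small-distance regime of their RFF theorem, known for GPs as the flat limit (Barthelmé et al., 2023).

**Kernel estimator variance.** Let $\mathcal V_\epsilon(\mu)$ be the variance of the RFF estimate at $x-y=\epsilon u$, averaged over a uniform unit vector $u$.

**Gaussian processes.** Fix centred and whitened inputs $\mathbf X\in\mathbb R^{N\times d}$, so that $\mathbf 1^\top\mathbf X=0$ and $\mathbf X^\top\mathbf X=N\mathbf I$. Consider the GP with kernel $\epsilon^{-2}k(\epsilon x,\epsilon y)$ and noise variance $\sigma^2>0$. Let $P_\epsilon$ be the prior distribution of the observations after subtracting their sample mean. Let $\widehat P_\epsilon$ be its RFF counterpart, and put $\mathcal K_\epsilon(\mu)=\mathbb E\,{\rm KL}(\widehat P_\epsilon\|P_\epsilon)$.

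**Performers.** Random Laplace features with frequencies $\pm\omega_i$ estimate $e^{x^\top y}$ by
$$e^{-(\|x\|^2+\|y\|^2)/2}\,\frac1m\sum_i\cosh\omega_i^\top(x+y).$$
Take a query $\epsilon x$ and keys $\epsilon y_1,\dots,\epsilon y_N$, where $x,y_1,\dots,y_N$ are independent standard Gaussian vectors. Let $a_j$ and $\widehat a_j$ be the exact and estimated attention scores after row normalisation. Put $\mathcal A_\epsilon(\mu)=\mathbb E\sum_j(\widehat a_j-a_j)^2$.

**Theorem 4.1 (One coupling for three objectives).** *Write $\mathbf\Delta=\mathbf G-\mathbf I$ and $\psi(x)=x-1-\log x$. For every coupling, as $\epsilon\to0$,*
$$\epsilon^{-4}\mathcal V_\epsilon\to\frac{2\,\mathbb E\|\mathbf\Delta\|_{\rm F}^2+\mathbb E(\operatorname{tr}\mathbf\Delta)^2}{4d(d+2)},$$
$$\mathcal K_\epsilon\to\frac12\,\mathbb E\operatorname{tr}\psi\Big(\frac{\sigma^2\mathbf I+N\mathbf G}{\sigma^2+N}\Big),\qquad \epsilon^{-4}\mathcal A_\epsilon\to\frac{3(N-1)}{2N^2}\,\mathbb E\|\mathbf\Delta\|_{\rm F}^2 .$$
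*For $d\ge50$ and $m>d$, WF exactly minimises the last two limits over $\Lambda_m(\eta)$, for all $N$ and $\sigma$. It minimises the first to within a factor $3/2$.*

*Proof sketch.* The limits follow by Taylor expansion. The last two are spectral costs. For the first, we show that WF has $\mathbb E(\operatorname{tr}\mathbf\Delta)^2\le\mathcal E_{m,d}$. See App. D.2. ∎

These limits are consistent with the GP experiments of Reid et al. (2025). Within one orthogonal block, PNC lowers $\mathbb E(\operatorname{tr}\mathbf\Delta)^2$ and leaves every spectral cost unchanged. It therefore improves the limiting variance but not the limiting divergence. Norm coupling becomes useful for the divergence once $m>d$ and the directions can adapt to the norms.

**Fixed lengthscales.** Giving up exact orthogonality might damage the higher-order terms of the kernel estimate. With $m=(1+o(1))d$ frequencies, which is enough for $\mathcal E_{m,d}\to0$, it has no first-order effect.

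**Proposition 4.2 (No loss at a fixed scale).** *Fix $s>0$ and let $x-y\sim\mathcal N(0,s^2\mathbf I/d)$. Let $d\to\infty$ with $m>d$ and $m/d\to1$. Then WF RFFs satisfy*
$$d\;\mathbb E\big(\widehat k(x,y)-k(x,y)\big)^2\to\tfrac12(1-e^{-s^2})^2-\tfrac12s^4e^{-s^2}.$$
*This is also the limit for $d$ orthogonal frequencies with independent or PNC norms.*

## 5 Discussion and outlook

**One coupling for many costs.** For convex spectral costs of the second moment matrix, the cost function does not have to be chosen. Orthogonality is optimal up to $m=d$. For Gaussian frequencies with $d\ge50$, water-filling is optimal from then on.

**Scope.** Thms. 3.1, 3.2 and 3.5 are exact at finite $m$ and $d$. The downstream optimality in Thm. 4.1 concerns the leading term at long lengthscales, with isotropic data. At a fixed lengthscale, higher moments of the frequencies also contribute, so the gains in Table 1 do not carry over in full. Our attention limit does not explain the benefit of equal norms reported for trained Performers, since all norm couplings within independent orthogonal blocks tie in this limit. We have not run experiments.

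**Open questions.** The threshold $d\ge50$ comes from a crude density estimate, and we do not know the smallest valid threshold. It also remains to close the factor $3/2$ for the variance, and to remove the restrictions on $m$ in Thm. 3.5(ii).

## Appendix A: The best possible spectrum

### A.1 Frames and systematic sampling

We use two symmetrisations throughout. If the average of the distributions of $X_1,\dots,X_p$ is $\nu$, an independent uniform permutation gives every coordinate distribution $\nu$. If each $\|\omega_i\|^2$ is distributed as $t$, a common independent Haar rotation gives every $\omega_i$ distribution $\eta$.

**Lemma A.1 (Realising the spectrum).** *Let $m>d$, $L>0$ and $t_1,\dots,t_m\ge0$, with at most $d$ entries above $L$. Suppose that $T:=\sum_i\min(t_i,L)-dL\ge-L$. Then there are vectors in $\mathbb R^d$ with squared norms $t_i$ for which $\mathbf S$ has eigenvalues*
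$$\lambda_j=\max(t_{(j)},L)\quad(j<d),\qquad\lambda_d=\max(t_{(d)},L)+T .$$

*Proof.* The $\lambda_j$ are nonnegative, and
$$\sum_j\lambda_j=dL+\sum_i(t_i-L)_++T=\sum_it_i .$$
Also $t_{(j)}\le\lambda_j$ for $j<d$. Thus $(\lambda_1,\dots,\lambda_d,0,\dots,0)$ majorises $(t_1,\dots,t_m)$. By the Schur–Horn theorem (Horn, 1954), some real symmetric matrix has the first vector as its spectrum and the second as its diagonal. It is positive semidefinite of rank at most $d$, so it is the Gram matrix of the required vectors. ∎

The vectors can be computed by a finite sequence of plane rotations (Dhillon et al., 2005). In particular, they can be chosen measurably.

A *systematic sample* of size $p$ from $\nu$ is $Y_i=Q((i-U)/p)$ for $i=1,\dots,p$. Here $Q$ is the quantile function of $\nu$ and $U$ is uniform on $(0,1)$. It has three properties.

- The average of the distributions of the $Y_i$ is $\nu$.
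- If $\nu$ is supported in an interval of length $R$, then $\sum_iY_i$ lies in a fixed interval of length $R$. Indeed, the $Y_i$ range over subintervals with disjoint interiors.
- The number of $Y_i$ in a half-line $H$ is almost surely $\lfloor p\nu(H)\rfloor$ or $\lceil p\nu(H)\rceil$. Indeed, it counts the points of $\mathbb Z-U$ in an interval of length $p\nu(H)$.

### A.2 Proof of Thm. 3.1

(i) Let $c$ be a subgradient of $\varphi$ at $L$. The function
$$g(x)=\big[\varphi(x)-\varphi(L)-c(x-L)\big]1_{x>L}$$
is convex, vanishes at $0$, and satisfies $\varphi(x)\ge\varphi(L)+c(x-L)+g(x)$. By (2),
$$\operatorname{tr}\varphi(\mathbf S)\ge d\varphi(L)+c\Big(\sum_it_i-dL\Big)+\sum_ig(t_i).$$
By (3), $\mathbb E(\sum_it_i-dL)=m\,\mathbb E(t-L)_+$. On taking expectations, the terms containing $c$ cancel and (4) remains.

(ii) Suppose that a mix exists. By (3), its sum is $dL$, so the number $J$ of entries equal to $L$ is at most $d$. Step 2 of Def. 3.3 gives variables $t_i$ distributed as $t$, with $\sum_i\min(t_i,L)=dL$. Lemma A.1 with $T=0$, followed by a Haar rotation, gives a coupling with spectrum (5). For this coupling,
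$$\operatorname{tr}\varphi(\mathbf S)=\sum_i\varphi(t_i)1_{t_i>L}+(d-J)\varphi(L).$$
Since $\mathbb EJ=q$, equality holds in (4).

Conversely, suppose that equality holds for $\varphi(x)=(L-x)_+$. The right side of (4) is then zero, so $\mathbf S\succeq L\mathbf I$ almost surely. Applying (2) to $g(x)=-\min(x,L)$ gives $\sum_i\min(t_i,L)\ge dL$. The two sides have the same mean, so they are almost surely equal.

(iii) Take a randomly permuted systematic sample $t_1,\dots,t_m$ from the distribution of $t$. At most $\lceil q\rceil\le d$ entries exceed $L$. Up to order, the $\min(t_i,L)$ form a systematic sample from a distribution on $[0,L]$. So $T$ has mean zero and lies in an interval of length $L$, which gives $|T|\le L$. Apply Lemma A.1 and a Haar rotation. ∎

## Appendix B: Mixing Gaussian norms

### B.1 Mixability tools

Write $X\le_{\rm cx}Y$ if $\mathbb Eg(X)\le\mathbb Eg(Y)$ for all convex $g$. We use two published results.

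**Lemma B.1 (Wang and Wang, 2016).** *Let $F_1,\dots,F_n$ have nonincreasing densities with supports $[0,l_i]$ and means $\mu_i$. Suppose that*
$$\max_il_i\le\sum_i\mu_i\le\sum_il_i-\max_il_i .$$
*Then there are $X_i\sim F_i$ with constant sum.*

The second inequality follows from the first, because $\mu_i\le l_i/2$.

**Lemma B.2 (Mao et al., 2019).** *Let $n\ge3$. A distribution is that of a sum of $n$ possibly dependent ${\rm Unif}[0,1]$ variables if and only if it is dominated in convex order by ${\rm Unif}[0,n]$.*

The next lemma uses a uniform component to absorb the error of systematic sampling. It follows the spirit of the criterion of Puccetti et al. (2013) for densities bounded below.

**Lemma B.3 (Absorption).** *Let $\nu$ be supported in an interval of length $R$, and let $I$ be an interval of length $w$. Suppose that integers $3\le n<p$ satisfy $nw\ge2R$, and that $p\nu\ge n\,{\rm Unif}(I)$ as measures. Then $\nu$ is $p$-mixable. For any half-line $H$ disjoint from $I$, the mix has $\lfloor p\nu(H)\rfloor$ or $\lceil p\nu(H)\rceil$ entries in $H$.*

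*Proof.* Write $p\nu=n\,{\rm Unif}(I)+(p-n)\nu'$, and take a systematic sample $Y_1,\dots,Y_{p-n}$ from $\nu'$. The variable $W=\mathbb E\sum_iY_i-\sum_iY_i$ has mean zero. It lies in $[-\theta R,(1-\theta)R]$ for some $\theta\in[0,1]$.

Thus $W$ is dominated in convex order by the mean-zero distribution on these two endpoints, whose masses are $1-\theta$ and $\theta$. The endpoints are the conditional means of ${\rm Unif}[-R,R]$ on its lowest fraction $1-\theta$ and its highest fraction $\theta$. By Jensen's inequality,
$$W\le_{\rm cx}{\rm Unif}[-R,R]\le_{\rm cx}{\rm Unif}[-nw/2,nw/2].$$

By Lemma B.2, there are $n$ variables, each uniform on $I$, whose centred sum is distributed as $W$. Draw them from their conditional distribution given that this sum equals $W$. Together with the $Y_i$, they have constant sum. Now permute at random.

The last claim follows from the third property of systematic samples, since $(p-n)\nu'(H)=p\nu(H)$. ∎

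### B.2 A density estimate

Let $f$ be the $\chi^2_d$ density, with $d\ge50$. It increases up to its mode $M=d-2\ge48$ and then decreases. For the rest of Apps. B and C, put
$$w=\sqrt{3M}\le M/4,\qquad h=f(M-w).$$
Then $f\ge h$ on $[M-w,M]$, and so $hw<1$. We claim that
$$h\ge0.4f(M),\qquad hw\ge0.19,\qquad hw^2\ge0.336\sqrt M\ge2.32 . \tag{6}$$

Put $x=w/M\le1/4$. The function $(-\log(1-x)-x)/x^2$ is increasing and is below $0.603$ at $x=1/4$. Since $Mx^2=3$,
$$\frac h{f(M)}=\exp\Big(\frac M2\big(\log(1-x)+x\big)\Big)\ge e^{-0.9045}>0.4 .$$
Stirling's bound $\Gamma(y+1)\le\sqrt{2\pi y}\,(y/e)^ye^{1/(12y)}$ gives
$$f(M)=\frac{(M/2)^{M/2}e^{-M/2}}{2\,\Gamma(M/2+1)}\ge\frac{e^{-1/(6M)}}{2\sqrt{\pi M}}\ge\frac{0.28}{\sqrt M}.$$
Hence $h\ge0.112/\sqrt M$, and (6) follows.

### B.3 Proof of Thm. 3.2

**Case 1: $L\le M$.** We mix the deficits $D=L-\min(t,L)$. The distribution of $D$, multiplied by $m$, is $q\delta_0+(m-q)\rho$. Here $\rho$ has density proportional to $f(L-x)$ on $[0,L]$, which is nonincreasing. Write $m-q=n+\theta$, with $n$ an integer and $\theta\in[0,1)$. Since $q>0$, we have $n+1\le m$.

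For $0<\varepsilon<L$, consider $n$ copies of $\rho$ and one copy of $\theta\rho+(1-\theta){\rm Unif}[0,\varepsilon]$. All have nonincreasing densities supported in $[0,L]$. By (3), their means sum to at least
$$m\,\mathbb ED=(m-d)L\ge L .$$
Lemma B.1 therefore couples them with constant sum.

Let $\varepsilon\to0$ and take a weakly convergent subsequence on $[0,L]^{n+1}$. The limit has constant sum, and its last marginal is $\theta\rho+(1-\theta)\delta_0$. Append $m-n-1$ zeros and permute at random. This gives a mix of $D$.

If $\theta=0$, the mix has exactly $q$ zeros. Otherwise it has $m-n-1=\lfloor q\rfloor$ or $m-n=\lceil q\rceil$ zeros. Subtracting each entry from $L$ gives the required mix.

**Case 2: $L>M$.** By (3), $dL\le m\,\mathbb Et=md$, so $L\le m$. Apply Lemma B.3 to the distribution of $\min(t,L)$, with
$$p=m,\qquad R=L,\qquad I=[M-w,M],\qquad n=\lfloor mhw\rfloor .$$
The inequality of measures holds because $f\ge h$ on $I$. By (6) and $w\le m/4$, we have $3\le n<m$ and
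$$nw\ge mhw^2-w\ge2.32m-0.25m>2L .$$
Taking $H=[L,\infty)$ gives the claim about the number of entries equal to $L$.

In both cases, Thm. 3.1(ii) completes the proof. ∎

**An explicit sampler.** The appeal to Lemma B.2 can be avoided if at least $2r+2$ uniform variables are available, where $r=\lceil R/w\rceil+1$. By (6), this holds in Case 2 whenever $d\ge100$. Use exactly $n=2r+2$ of them, and rescale so that $I=[0,1]$. Choose integers $r_-,r_+\ge0$ with $r_-+r_+=r$ and $-r_-\le W\le r_+$.

Draw an independent uniform $U_1$, and let $U_2$ be the fractional part of $W-U_1$. Then $U_2$ is uniform, and $K=W+1-U_1-U_2$ is a mean-zero integer in $[-r_-,r_+]$.

Put $\vartheta=r_+/r$, and select $K+r_-$ of the other $r$ pairs uniformly at random. A selected pair is $(V,1+\vartheta-V)$ with $V\sim{\rm Unif}[\vartheta,1]$. An unselected pair is $(V,\vartheta-V)$ with $V\sim{\rm Unif}[0,\vartheta]$. Each pair is selected with probability $1-\vartheta$, so all $n$ variables are uniform. Their sum is $n/2+W$, as required.

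## Appendix C: Proof of Thm. 3.5

Fix $b>d$, and put $a=a(b)$ and $R=b-a$. The definition of $a$ says that $af(a)=bf(b)$. Since $(x-d)f(x)=-2(xf(x))'$, it follows that
$$\int_a^b(x-d)f(x)\,dx=0. \tag{7}$$
So the distribution $\tau_b$ of $t$ conditioned on $[a,b]$ has mean $d$.

**Upper bounds.** Let $A$ be an event on which all $t_i\le b$ and $\sum_it_i=md$. Then
$$\mathbb P(A)=\frac1m\sum_i\mathbb E\Big[1_A\frac{t_i-a}{d-a}\Big]\le\int_a^b\frac{x-a}{d-a}f(x)\,dx=P_d(b),$$
where the last step uses (7).

Let $\mathbf\Omega\in\mathbb R^{m\times d}$ have rows $\omega_i^\top$. If $\mathbf G=\mathbf I$, then $\mathbf\Omega/\sqrt m$ has orthonormal columns. Hence $t_i\le m$ and $\sum_it_i=md$. If also $\sum_i\omega_i=0$, then $[\mathbf 1,\mathbf\Omega]/\sqrt m$ has orthonormal columns, so $t_i\le m-1$. Taking $b=m$ and $b=m-1$ proves the two upper bounds.

**Mixability of $\tau_b$.** We claim that $\tau_b$ is $p$-mixable whenever
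$$p\ge b/2\qquad\text{and}\qquad2.32\,p\ge2R+w. \tag{8}$$

Suppose first that $a\le M-w$. Apply Lemma B.3 with $I=[M-w,M]$ and $n=\lfloor phw\rfloor$. The density of $\tau_b$ is at least $h$ on $I$. Since $p>25$, (6) gives $3\le n<p$, and $nw\ge2.32p-w\ge2R$.

Suppose next that $a>M-w$. We apply Lemma B.3 with $n=3$ and the interval $[a,b]$, which has length $R$. Since $f$ is unimodal and $f(a)>f(b)$, the density of $\tau_b$ on $[a,b]$ is at least $f(b)/(Rf(M))$. It is therefore enough to show that $pf(b)\ge3f(M)$. The function $xf(x)$ increases on $[0,d]$, and $M-w\ge36$. By (6),
$$pf(b)\ge\tfrac12bf(b)=\tfrac12af(a)\ge\tfrac12(M-w)h\ge7.2f(M).$$
This proves the claim.

**Attainment in (i).** Take $p=b=m$. Then (8) holds, since $R\le m$ and $w\le m/4$.

With probability $P_d(m)$, draw $t_1,\dots,t_m$ from a mix of $\tau_m$. These are at most $m$ and sum to $md$. Lemma A.1 with level $m$ gives vectors with $\mathbf S=m\mathbf I$.

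With the remaining probability, draw the squared norms independently from $t$ conditioned on the complement of $[a,b]$, and use arbitrary directions. After a Haar rotation, every marginal is $\eta$.

**Attainment in (ii).** Take $b=m-1$ and $p=m/2$. For $0<u<d$, we have $d\log\frac{d+u}{d-u}>2u$. Thus $x^de^{-x}$ is smaller at $d-u$ than at $d+u$. With $u=b-d$, this gives $a>2d-b$, and so
$$R<2(b-d)<2m/5 .$$
Hence $2R+w\le1.05m\le2.32p$, and (8) holds.

Let $s_1,\dots,s_p$ be a mix of $\tau_b$. Put $r=m-1-d\ge1$ and $c_i=(m-1-s_i)/m$. Then $0\le2c_i\le2R/m<1$ and $\sum_i2c_i=r<p$. Lemma A.1, in dimension $r$ with level $1$, gives $v_1,\dots,v_p\in\mathbb R^r$ such that
$$\|v_i\|^2=2c_i,\qquad\sum_iv_iv_i^\top=\mathbf I_r .$$

Let $\mathbf V\in\mathbb R^{m\times r}$ have the rows $\pm v_i^\top/\sqrt2$. Its columns are orthonormal and orthogonal to $\mathbf 1$. Complete $[\mathbf 1/\sqrt m,\mathbf V]$ to an orthogonal matrix $[\mathbf 1/\sqrt m,\mathbf V,\mathbf W]$, and put $\mathbf\Omega=\sqrt m\,\mathbf W\in\mathbb R^{m\times d}$.

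The rows of $\mathbf\Omega$ sum to zero and have $\mathbf G=\mathbf I$. The two rows corresponding to $\pm v_i$ have squared norm $m(1-1/m-c_i)=s_i$. Use this configuration with probability $P_d(m-1)$, and finish as in (i).

**Estimates for $P_d$.** The Chernoff bounds for $\mathbb P(t<a)$ and $\mathbb P(t>b)$ coincide, by the definition of $a$. Hence
$$1-P_d(b)\le2(b/d)^{d/2}e^{-(b-d)/2}.$$
The right side decreases in $b$. Put $u=\sqrt{\log(2/\delta)/d}$. At $b=d(1+2u+2u^2)$ it is at most $2e^{-du^2}=\delta$, because $1+2u+2u^2\le e^{2u}$.

Finally, $a/d$ and $b/d$ give the same value to $x-1-\log x$, which is asymptotic to $(x-1)^2/2$ near $1$. For $b=d+\kappa\sqrt{2d}$, this implies $(d-a)/\sqrt{2d}\to\kappa$. The central limit theorem gives the stated limit. ∎

## Appendix D: Errors and downstream objectives

### D.1 Proof of Corollary 3.4 and Table 1

Write $e=(t-L)_+$. By (3), $m\,\mathbb Ee=d(m-L)$. For the spectrum (5),
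$$\|\mathbf S-m\mathbf I\|_{\rm F}^2=\sum_i(t_i-L)_+^2-2(m-L)\sum_i(t_i-L)_++d(m-L)^2 .$$
Taking expectations gives the formula for $\mathcal E_{m,d}$. Since $m>d$ and $e$ is a $1$-Lipschitz function of $t$, we have $\mathcal E_{m,d}\le\operatorname{Var}(e)/m\le2d/m$.

(i) By (3), $\lambda<L$ if and only if $m\,\mathbb E(\lambda-t)_+<(m-d)\lambda$. Put $\lambda=d+x\sqrt{2d}$ and divide by $m\sqrt{2d}$. The variable $(t-d)/\sqrt{2d}$ converges in distribution to $Z$ and has bounded fourth moment. So the two sides tend to $\mathbb E(x-Z)_+$ and $\kappa$, respectively.

It follows that $(L-d)/\sqrt{2d}\to\ell$. The first two moments of $e/\sqrt{2d}$ then converge to those of $(Z-\ell)_+$, which proves the claim.

(ii) Fix $1<\beta<\alpha$. Since $\mathbb E\min(t,\beta d)/d\to1$, we eventually have $L\ge\beta d$. Combining this with (2) for $g(x)=(x-m)_+^2$ gives
$$\frac1m\mathbb E(t-m)_+^2\le\mathcal E_{m,d}\le\frac1m\mathbb E(t-\beta d)_+^2 .$$
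For $x>1$, we have $d^{-1}\log\mathbb E(t-xd)_+^2\to-\frac12(x-1-\log x)$. The upper bound is Chernoff's, and the lower bound follows from Cramér's theorem applied to $\mathbb P(t\ge xd+1)$. Now let $\beta\uparrow\alpha$. ∎

**Table 1.** For a Gaussian vector, $\mathbb E\|\omega\omega^\top-\mathbf I\|_{\rm F}^2=d(d+1)$. For one orthogonal block, $\|\sum_i\omega_i\omega_i^\top-d\mathbf I\|_{\rm F}^2=\sum_i(t_i-d)^2$, which has mean $2d^2$. Second moments of independent centred matrices add, giving the first two rows. The third row follows from $\|\mathbf G-\mathbf I\|_{\rm F}^2\ge(\operatorname{tr}\mathbf G-d)^2/d$.

For $d=64$ and $m=128$, we have $\mathbb E\exp((t-127)/4)=2^{32}\exp(-31.75)<7\times10^{-5}$. The bound $x_+\le2\exp(x/4)$ gives $\mathbb E(t-127)_+<1/2$, so $L\ge127$ by (3). The bound $x_+^2\le8.7\exp(x/4)$ then gives
$$\mathcal E_{128,64}\le\frac{8.7\times7\times10^{-5}}{128}<5\times10^{-6}.$$

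### D.2 Proof of Thm. 4.1

**Variance.** Since $|\cos x-1+x^2/2|\le x^4/24$, we have $\widehat k-k=-\frac12\epsilon^2u^\top\mathbf\Delta u+O(\epsilon^4)$ in $L^2$. The limit follows from the identity
$$\mathbb E_u(u^\top\mathbf\Delta u)^2=\frac{2\|\mathbf\Delta\|_{\rm F}^2+(\operatorname{tr}\mathbf\Delta)^2}{d(d+2)}.$$

**Gaussian processes.** Let the columns of $\mathbf\Pi$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^N$. Put $\mathbf Y=\mathbf\Pi^\top\mathbf X$, so that $\mathbf Y^\top\mathbf Y=N\mathbf I$. We have
$$\epsilon^{-2}\big(\widehat k(\epsilon x_i,\epsilon x_j)-1\big)\to-\tfrac12(x_i-x_j)^\top\mathbf G(x_i-x_j).$$
Conjugating by $\mathbf\Pi$ removes every term that depends on at most one of $i,j$. In this basis, the covariance of $\widehat P_\epsilon$ therefore tends to $\mathbf Y\mathbf G\mathbf Y^\top+\sigma^2\mathbf I$. Likewise, that of $P_\epsilon$ tends to $\mathbf Y\mathbf Y^\top+\sigma^2\mathbf I$. The formula
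$${\rm KL}\big(\mathcal N(0,\mathbf A)\,\|\,\mathcal N(0,\mathbf B)\big)=\tfrac12\operatorname{tr}\psi(\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2})$$
gives the stated limit for each draw of the frequencies.

Since $|1-\cos x|\le x^2/2$, both covariances lie between $\sigma^2\mathbf I$ and $C(1+\operatorname{tr}\mathbf G)\mathbf I$, with $C$ independent of $\epsilon$. The divergence is thus bounded by a constant multiple of $1+\operatorname{tr}\mathbf G$, and dominated convergence applies.

**Attention.** Let $\delta_j$ be the logarithm of the ratio of the estimated to the exact softmax kernel for key $j$. Then
$$\delta_j=\log\Big(\frac1m\sum_i\cosh\epsilon\omega_i^\top(x+y_j)\Big)-\frac{\epsilon^2}2\|x+y_j\|^2 .$$
Thus $\epsilon^{-2}\delta_j\to Q_j/2$, where $Q_j=(x+y_j)^\top\mathbf\Delta(x+y_j)$. Since $a_j\to1/N$, it follows that $\epsilon^{-2}(\widehat a_j-a_j)\to(Q_j-\bar Q)/(2N)$, where $\bar Q$ is the average of the $Q_j$.

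Softmax is $1$-Lipschitz in the Euclidean norm, and $|\delta_j|\le\frac12\epsilon^2\|x+y_j\|^2\max(1,t_{(1)})$. So dominated convergence applies again. Given $x$ and $\mathbf\Delta$, the $Q_j$ are i.i.d. with variance $4\|\mathbf\Delta x\|^2+2\|\mathbf\Delta\|_{\rm F}^2$. Hence $\mathbb E\sum_j(Q_j-\bar Q)^2=6(N-1)\,\mathbb E\|\mathbf\Delta\|_{\rm F}^2$, which gives the limit.

**Optimality.** The last two limits are of the form $\mathcal I_\varphi$ with $\varphi$ convex, so Thm. 3.2 applies. In the first limit, the numerator is at least $2\mathcal E_{m,d}$ for every coupling. It remains to show that WF satisfies
$$\operatorname{Var}(\operatorname{tr}\mathbf S)\le m^2\mathcal E_{m,d}. \tag{9}$$

Let $\bar e$ and $v$ be the mean and variance of $t-L$ given $t>L$, and let $J$ count the $t_i$ above $L$. Given $J$, the variable $\operatorname{tr}\mathbf S-dL$ is a sum of $J$ independent such excesses. Hence
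$$\operatorname{Var}(\operatorname{tr}\mathbf S)=qv+\bar e^{\,2}\operatorname{Var}J,\qquad m^2\mathcal E_{m,d}=qv+\bar e^{\,2}q(1-q/d).$$
Since $J\in\{\lfloor q\rfloor,\lceil q\rceil\}$, it has the least variance of any integer-valued variable with mean $q$. Comparing with ${\rm Binomial}(d,q/d)$ proves (9). ∎

### D.3 Proof of Proposition 4.2

Put $\gamma=s^2/d$, $\beta_i=e^{-\gamma t_i/2}$ and $\bar\beta=\frac1m\sum_i\beta_i$. For $z\sim\mathcal N(0,\gamma\mathbf I)$,
$$\mathbb E_z\big[\cos(\omega_i^\top z)\cos(\omega_j^\top z)\big]=\beta_i\beta_j\cosh(\gamma\mathbf\Gamma_{ij})\le1 .$$
Also $\mathbb E\beta_i=(1+\gamma)^{-d/2}$ and $\mathbb E_ze^{-\|z\|^2}=(1+2\gamma)^{-d/2}$. By unbiasedness, the mean squared error equals
$$\frac{\mathbb E(1-e^{-\gamma t})^2}{2m}+\Big[(1+\gamma)^{-d}-(1+2\gamma)^{-d/2}\Big]+\operatorname{Var}\bar\beta+\frac1{m^2}\,\mathbb E\sum_{i\ne j}\beta_i\beta_j\big(\cosh(\gamma\mathbf\Gamma_{ij})-1\big).$$
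After multiplication by $d$, the first two terms tend to $\frac12(1-e^{-s^2})^2$ and $-\frac12s^4e^{-s^2}$. We show that the other two are $o(1/d)$.

Expand $e^{-\gamma t/2}$ to first order at $t=d$. The remainder is at most $\gamma^2(t-d)^2/8$. By (9) and Corollary 3.4, $\operatorname{Var}(\operatorname{tr}\mathbf S)\le2dm$. Therefore
$$\sqrt{\operatorname{Var}\bar\beta}\le\frac\gamma{2m}\sqrt{2dm}+\frac{\gamma^2}8\sqrt{\mathbb E(t-d)^4}=O(1/d).$$

For the last term, note that
$$\mathbb E\sum_{i\ne j}\mathbf\Gamma_{ij}^2=\mathbb E\|\mathbf S\|_{\rm F}^2-m\,\mathbb Et^2=m^2(\mathcal E_{m,d}+d)-md(d+2)\le md(m-d).$$
Since $0\le\cosh x-1\le\frac12x^2\cosh x$, that term lies between $0$ and $s^4(m-d)/(2dm)=o(1/d)$.

For $d$ orthogonal frequencies, the last term vanishes. With independent or PNC norms, the $t_i$ are pairwise nonpositively correlated, so $\operatorname{Var}(\operatorname{tr}\mathbf S)\le2d^2$. The same argument then gives the same limit. ∎
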